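# Monitoring $m$ Merged Objects over Lossy Event Streams in $O(\log m)$ Bits, up to $\varepsilon m$ Spare Objects

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite state property is often checked separately on each of $m$ objects. When the event stream loses object identities, the optimal monitor without false positives can need exponentially many states in $m$. We show that a small tolerance reduces this to polynomially many. Fix a property with $n$ non-error states in which each event concerns one object. For $1\le s\le m$, we construct a deterministic monitor with $O((m/s)^{3n}\log m)$ bits of memory. It has no false positives, and it reports every stream that cannot be explained even with $s$ spare objects in each state. Neither the memory nor $s$ grows with the length of the stream. Further losses are allowed, provided each lossy symbol stands for a concatenation of finite languages and stars of finite languages. We also show that some properties require $(m/s)^{\Omega(n)}$ bits.

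**Keywords:** Runtime Verification · Lossy Event Streams · Parametric Properties · Template Polyhedra

## 1 Introduction

Many properties checked at run time describe the life cycle of one object, such as a file, a lock or a connection. A parametric monitor uses the identity attached to each event to route it to the right copy of an automaton [2]. Identities are expensive to record and transmit, and many logs omit them. The monitor then sees an anonymous interleaving of many life cycles, possibly with events missing.

Kushwaha, Purandare and Dwyer [1] gave a general theory of monitoring under loss. Their monitor tracks the set of states consistent with the observations. It is *complete*, meaning that it has no false positives, and it is optimal among complete monitors. They introduced the loss of identities as the *merged objects* loss type. They also asked for approximate monitors of polynomial size, and showed that enlarging the tracked sets preserves completeness. That argument gives no bound on the violations that are missed.

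For merged objects, the question of size is acute. Even after using symmetry, the optimal monitor tracks a set of vectors of object counts, and there are exponentially many such sets. Approximating the set once is easy. A monitor, however, must approximate again and again, and the errors may add up. To our knowledge, no earlier construction for this problem has had both polynomial size and a detection guarantee that is independent of the length of the stream.

We give such a construction for properties whose events each concern one object. We measure accuracy by the number $s$ of *spare objects* per state that suffices to explain every stream the monitor fails to report. The contributions are:

- (a) *A complete monitor with $O((m/s)^{3n}\log m)$ bits* (Theorem 1). For $s=\lceil\varepsilon m\rceil$ and fixed $\varepsilon$, it has polynomially many states. Besides merged objects, it handles every loss model built by concatenating finite languages and their stars, including dropped counts and silent drops.
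- (b) *A shadowing theorem* (Theorem 2). For motions whose steps lie in finitely many rational polytopes, one fixed set of directions keeps the error of repeated polyhedral approximation small forever.
- (c) *Consequences for deployment* (§5). If the initial states are unknown, the monitor distinguishes streams that $m$ objects can produce from streams that $(1+\varepsilon)m$ objects cannot. For finite loss models, a variant does one counter increment per symbol and an occasional larger update.
- (d) *A lower bound* (Theorem 3). Some properties need $\Omega((m/s)^{(n-10)/12}+\log m)$ bits, so the exponent in (a) is optimal up to a constant factor.

The next section explains the ideas on an example, and §3 fixes definitions. The monitor is constructed in §4 and instantiated in §5. We prove the lower bound and discuss limitations in §6, and review related work in §7.

## 2 Overview

Consider a pool of $m$ connections, all initially closed. Each must obey the following property, in which unlisted transitions are violations.

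| Event | Transitions |
|---|---|
| open | closed → ready |
| send | ready → busy |
| recv | busy → ready |
| close | ready → closed, busy → closed |

Without identities, a close event is ambiguous. After $\mathit{open}^{2k}\,\mathit{send}^{k}\,\mathit{close}^{k}$, the numbers of ready and busy connections can be $(j,k-j)$ for any $0\le j\le k$. The optimal monitor keeps the set of possible count vectors and reports a violation when it becomes empty. For larger properties this set can be very complicated.

Our monitor keeps only the maximum of $v\cdot x$ over the set, for each $v$ in a fixed list of directions. It treats every count vector that satisfies these bounds as possible. This can only enlarge the set, so the monitor is complete.

We prove that whatever this monitor accepts could really have happened, had there been $s$ extra connections in each state at the start. The allowance is granted once for the whole stream. If a faulty program emits one unmatched recv in every billion events, the monitor reports it no later than the moment the surplus exceeds $s$.

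The proof has two parts. First, we find a *fractional* run, in which an event may be split among several transitions, that stays close to all the sets kept by the monitor. This part determines the choice of directions. Second, we round the fractional run to a real one, which costs only a constant number of further spare objects.

## 3 Basic Definitions

Notation: $\|\cdot\|$ is the maximum norm, $B$ is its unit ball, and diameters are taken in this norm. The $e_q$ are the unit vectors, and $\mathbf 1$ is the all-ones vector. Sums of sets are Minkowski sums. The *support function* of a nonempty compact set $A$ is $h_A(\lambda)=\max_{x\in A}\lambda\cdot x$. It satisfies $h_{A+C}=h_A+h_C$. We write
$$A^\varepsilon=\operatorname{conv}A+\varepsilon\operatorname{diam}(A)\,B.$$
Statements marked ■ are proved in the appendix.

**Definition 1 (Property and configurations).** A *property* $\phi$ is a DFA over a finite alphabet $\Sigma$, with transition function $\delta$, initial state $q_0$ and trap state $q_{err}\ne q_0$. Let $Q$ be its set of non-error states, and let $n=|Q|$.

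A *configuration* $x\in\mathbb N^Q$ counts the objects in each state, and $X_m$ is the set of configurations with $m$ objects. A *transition* is a pair $(q,\sigma)$ with $\delta(q,\sigma)\in Q$. It is enabled in $x$ if $x_q\ge1$, and firing it adds $e_{\delta(q,\sigma)}-e_q$ to $x$.

Events in $\Sigma$ carry no identity, so the objects are already merged. Further loss is described as in [1].

**Definition 2 (Loss models).** A *loss model* is a relation $R\subseteq\Sigma^*\times\Gamma$, where $\Gamma$ is a finite alphabet. An observed symbol $\gamma$ stands for some string in $R^{-1}(\gamma)$. The model is *simple* if each $R^{-1}(\gamma)$ is a concatenation of finitely many factors, each a finite language or the star of a finite language. In particular, every finite relation is simple.

A *move* for $\gamma$ is a sequence of transitions whose events spell a string in $R^{-1}(\gamma)$. Let $\operatorname{post}_\gamma(S)$ be the set of configurations obtained by firing such a move from a member of $S$. A stream $w=\gamma_1\cdots\gamma_N$ is *executable* from $x$ if moves for $\gamma_1,\dots,\gamma_N$ can be fired in order from $x$. Equivalently, the lost events and identities can be filled in so that no object violates $\phi$.

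**Definition 3 (Tolerance).** A stream is *$s$-explainable* if it is executable from $m e_{q_0}+s\mathbf 1$. A *monitor* is a DFA over $\Gamma$ with a trap error state, and it *reports* the streams that lead to that state. Its *memory* is the binary logarithm of its number of states. It has *tolerance $s$* if

1. it reports no $0$-explainable stream (completeness), and
2. it reports every stream that is not $s$-explainable.

The optimal monitor of [1] has tolerance $0$. It can be implemented as $S\mapsto\operatorname{post}_\gamma(S)$ on subsets of $X_m$, with memory $|X_m|\le(m+1)^{n-1}$.

*Remark 1.* If all states are reachable, a fresh object can be brought to any state by fewer than $n$ events. A monitor with tolerance $s$ therefore reports every stream that cannot be repaired by adding $ns$ fresh objects and $n^2s$ unobserved events at its beginning.

## 4 Template Monitors

**Theorem 1.** *Fix a property $\phi$ with $n$ non-error states and a simple loss model $R$. For all integers $m\ge2$ and $1\le s\le m$, there is a monitor for $m$ objects with tolerance $s$ and memory*
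$$O\big((m/s)^{3n}\log m\big).$$
*The implied constant depends only on $\phi$ and $R$.*

We first prove the geometric statement behind the theorem, and then construct the monitor.

### 4.1 Shadowing

Let $\mathcal C$ be a finite family of nonempty polytopes in $\mathbb R^d$ with rational vertices. Constants in this subsection depend only on $d$ and $\mathcal C$.

The next lemma extends the values of a support function from finitely many directions to all directions. The extension is monotone, it is exact on $\mathcal C$, and its slopes stay close to the underlying set. Randomness is used only in the analysis.

**Lemma 1 (Rounding directions).** *For $0<\varepsilon\le1$ there is a set $V\subset\mathbb Z^d$ of $O(\varepsilon^{-3(d-1)})$ vectors, with entries of $O(\varepsilon^{-3}\log(2/\varepsilon))$ bits, and there are bounded random vectors $\Lambda(\lambda)$ for $\lambda\in\mathbb R^d$, with the following properties. Write $u_A(\lambda)=\mathbb E\,h_A(\Lambda(\lambda))$.*

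1. *$\Lambda(\lambda)$ is always a nonnegative multiple of a member of $V$, and $\Lambda(0)=0$.*
2. *$u_C=h_C$ for every $C\in\mathcal C$.*
3. *$u_A(\lambda)-u_A(\mu)\le h_{A^\varepsilon}(\lambda-\mu)$ for every nonempty compact $A$ and all $\lambda,\mu$.* ■

**Theorem 2 (Shadowing).** *Let $V$ be as in Lemma 1. Let $A_0,\dots,A_N$ be nonempty compact sets, and let each of $C_1,\dots,C_N$ be a sum of members of $\mathcal C$. Suppose that*
$$h_{A_t}(v)\le h_{A_{t-1}}(v)+h_{C_t}(v)\qquad(v\in V,\ 1\le t\le N).\tag{1}$$
*Then there are points $x_t\in A_t^\varepsilon$, for $0\le t\le N$, such that $x_t-x_{t-1}\in C_t$ for all $t\ge1$.*

The set $V$ does not depend on $N$, and the steps lie in $C_t$ exactly. Both points matter, because even a tiny error per step would eventually exceed any fixed tolerance.

*Proof.* Put $u_t=u_{A_t}$ and $K_t=A_t^\varepsilon$. By property 1 and homogeneity, (1) holds with $\Lambda(\lambda)$ in place of $v$. Property 2 extends to sums of members of $\mathcal C$. Taking expectations therefore gives
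$$u_t\le u_{t-1}+h_{C_t}.\tag{2}$$

Define $P_0=K_0$ and $P_t=(P_{t-1}+C_t)\cap K_t$. We show by induction that $P_t$ is nonempty and $u_t\le h_{P_t}$.

**Base Case.** Apply property 3 with $\mu=0$.

**Induction Step.** The set $P=P_{t-1}+C_t$ is nonempty, compact and convex. By (2) and the induction hypothesis, $u_t\le h_P$. By property 3, for all $\lambda$ and $\mu$,
$$u_t(\lambda)\le h_P(\lambda-\mu)+h_{K_t}(\mu)=\max_{x\in P,\ x'\in K_t}\big(\lambda\cdot x+\mu\cdot(x'-x)\big).$$
Take the infimum over $\mu$. The expression is affine in $\mu$ and in $(x,x')$, and $P\times K_t$ is compact and convex. The minimax theorem [3] thus lets us exchange the infimum and the maximum. The inner infimum is then $-\infty$ unless $x=x'$. Since $u_t(\lambda)$ is finite, $P\cap K_t$ is nonempty and $u_t(\lambda)\le h_{P\cap K_t}(\lambda)$.

Finally, choose any $x_N\in P_N$. Going backwards, choose $x_{t-1}\in P_{t-1}$ with $x_t-x_{t-1}\in C_t$. □

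To pass from fractional to real runs, we use a form of a theorem of Bárány and Grinberg [4].

**Lemma 2.** *Let $E_1,\dots,E_N\subseteq\ell B$ be finite sets in $\mathbb R^d$, and let $c_t\in\operatorname{conv}E_t$. There are $z_t\in E_t$ such that $\|\sum_{i\le t}(z_i-c_i)\|\le2d\ell$ for every $t$.* ■

### 4.2 Construction

Suppose first that $R$ is finite, and let $\ell\ge1$ bound the lengths of its strings. Let $E_\gamma\subseteq\ell B$ be the set of net effects of the moves for $\gamma$, and put $C_\gamma=\operatorname{conv}E_\gamma$. Take $V$ from Lemma 1, applied to the nonempty $C_\gamma$ with $d=n$.

**Definition 4 (Template monitor).** For nonempty $S\subseteq X_m$, let
$$[S]=\{x\in X_m: v\cdot x\le h_S(v)\text{ for all }v\in V\},$$
and let $[\varnothing]=\varnothing$. The *template monitor* starts in $\{me_{q_0}\}$ and goes from $S$ to $[\operatorname{post}_\gamma(S)]$ on reading $\gamma$. Its error state is $\varnothing$.

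This is an instance of the enlargement proposed in [1, §7].

*Proof (Theorem 1).* **Case 1: $R$ is finite.** If $s<2(2n+1)\ell$, the optimal monitor already meets the memory bound. Otherwise, use the template monitor with $\varepsilon=s/(2m)$.

*Memory.* A nonempty set $[S]$ is determined by the integers $h_S(v)$ for $v\in V$. There are $O(\varepsilon^{-3(n-1)})$ of them, and each has $O(\log m+\varepsilon^{-3}\log(2/\varepsilon))$ bits. Since $1/\varepsilon\le2m$, the total is $O(\varepsilon^{-3n}\log m)$.

*Completeness.* We have $S\subseteq[S]$, and $\operatorname{post}_\gamma$ is monotone. So the state always contains the state of the optimal monitor.

*Detection.* Suppose that $w=\gamma_1\cdots\gamma_N$ is not reported, and let $S_0,\dots,S_N$ be the states visited. They are nonempty. They satisfy (1) with $C_t=C_{\gamma_t}$, because $\operatorname{post}_\gamma(S)\subseteq S+C_\gamma$ and $h_{[S]}=h_S$ on $V$.

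Each $S_t$ has diameter at most $m$, and $S_0$ has diameter $0$. Theorem 2 thus gives points with
$$x_0=me_{q_0},\qquad x_t-x_{t-1}\in C_{\gamma_t},\qquad x_t\ge-\tfrac s2\mathbf 1.\tag{3}$$
Apply Lemma 2 to $c_t=x_t-x_{t-1}$. We obtain moves for the $\gamma_t$, with effects $z_t$, such that for all $t\ge0$,
$$x_0+s\mathbf 1+\sum_{i\le t}z_i\ \ge\ \big(\tfrac s2-2n\ell\big)\mathbf 1\ \ge\ \ell\,\mathbf 1.\tag{4}$$
A move has at most $\ell$ transitions, so it can be fired whenever every state holds at least $\ell$ objects. Hence these moves can be fired in order from $x_0+s\mathbf 1$, and $w$ is $s$-explainable.

**Case 2: $R$ is simple.** We build a finite loss model $R'$ that does not depend on $m$. For each finite factor $F$, it has a symbol standing for $F$. For each factor $F^*$, it has a symbol standing for $F$ together with the empty string. Let $\pi(\gamma)$ list the symbols for the factors of $R^{-1}(\gamma)$ in order, repeating the symbol for each starred factor $|X_m|$ times. Extend $\pi$ to streams by concatenation.

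If $\pi(w)$ is executable from a configuration, then so is $w$. The converse holds for configurations in $X_m$: within a starred factor, the iterations between two visits to the same configuration can be deleted, which leaves at most $|X_m|$ iterations.

Take the monitor for $R'$ from Case 1, and let $\gamma$ act on it as $\pi(\gamma)$. The result has the same states, and it has tolerance $s$ for $R$. □

## 5 Framework Instantiations

**Dropped, reordered and silent events.** The bounded dropped-count and frequency-count losses of [1] are finite relations. So are corruption of event names and reordering within blocks of bounded length. Silent drops are simple, since each symbol stands for a language $\Delta^*\sigma$ with $\Delta\subseteq\Sigma$. Removing the instrumentation from a loop is also simple, provided its body can emit only finitely many strings. Theorem 1 applies to each of these losses in combination with merged objects.

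**Attaching to a running system.** A monitor that starts late does not know the states of the objects. Let $\operatorname{pop}(w)$ be the least number of objects in a configuration from which $w$ is executable, or $\infty$ if there is none. In this setting the tolerance becomes an ordinary approximation ratio.

**Corollary 1.** *Fix $\phi$ and a simple $R$. For $m\ge2$ and $0<\varepsilon\le1$, there is a monitor with memory $O(\varepsilon^{-3n}\log m)$ that reports no $w$ with $\operatorname{pop}(w)\le m$, and reports every $w$ with $\operatorname{pop}(w)>(1+\varepsilon)m$.*

*Proof.* By the reduction in Case 2, we may assume that $R$ is finite. Put $s=\lfloor\varepsilon m/(2n)\rfloor$. If $s<2(2n+1)\ell$, then $m=O(1/\varepsilon)$, and the optimal monitor started in $X_m$ suffices.

Otherwise, start the template monitor for tolerance $s$ in $X_m$. It reports no stream that is executable from a member of $X_m$. If it does not report $w$, we obtain (3), except that $x_0$ is now only within $s/2$ of $\operatorname{conv}X_m$. By (4), $w$ is executable from $\lceil x_0\rceil+s\mathbf 1$. This configuration has at most $m+n(s/2+1+s)\le m+2ns\le(1+\varepsilon)m$ objects. □

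**Reducing the work per symbol.** The template bounds need to be updated only occasionally.

**Corollary 2.** *Fix $\phi$ and a finite $R$, and let $2(2n+1)\ell\le s\le m$. The bounds of Theorem 1 are achieved by a monitor that counts symbols in blocks of length $b=\lfloor s/(4\ell)\rfloor$. At the end of each block, it performs an update in time polynomial in $m/s$ and $\log m$.*

*Proof.* Use $\varepsilon=s/(4m)$. Report at once any symbol that has no moves. After a block with $n_\gamma$ copies of each $\gamma$, put $C=\sum_\gamma n_\gamma C_\gamma$ and replace $S$ by
$$\{x\in X_m: v\cdot x\le h_S(v)+h_C(v)\text{ for all }v\in V\}.$$
Report if this set is empty. The monitor is complete, and the counters add $O(\log m)$ bits. Computing the new values $h_S(v)$ takes $|V|$ integer programs in $n$ variables, each solvable in polynomial time for fixed $n$ [5].

For an unreported stream, Theorem 2 gives points $x\ge-\frac s4\mathbf 1$ at the ends of blocks. Split the displacement of each block into steps in the sets $C_{\gamma_t}$, and choose arbitrary steps in the unfinished last block. Within a block, each coordinate changes by at most $b\ell\le s/4$. So (3) holds, and (4) follows as before. □

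For $s=\lceil\varepsilon m\rceil$ and fixed $\varepsilon$, the cost of these updates per symbol tends to zero as $m$ grows.

**Interacting objects.** The proof of Theorem 1 also applies to any fixed labelled Petri net with $n$ places, so an event may involve a bounded number of objects. Replace $X_m$ by $\{0,\dots,m\}^n$, and let $\ell$ bound the number of tokens that a move of the finite loss model consumes or produces. The memory bound is unchanged. The monitor reports no stream that has a run with at most $m$ tokens per place. It reports every stream that has no run even after $s$ tokens are added to each place of the initial marking.

## 6 Lower Bounds and Limitations

### 6.1 Memory versus tolerance

The lower bound uses no loss other than the merging of objects.

**Theorem 3.** *For each $D\ge1$ there is a property with $n=3D+10$ non-error states such that, for the identity loss model and $1\le s\le m$, every monitor with tolerance $s$ has memory*
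$$\Omega\big((m/s)^{D/4}+\log m\big).$$
*The implied constant depends only on $D$.*

*Proof.* We let the stream create a hidden vector $X$ and then impose linear inequalities on it. The construction ensures that the errors caused by spare objects do not carry over from one inequality to the next.

Put $d=D+2$. The states are $q_0$, idle, on, off, and wait$_i$, ready$_i$, paid$_i$ for $1\le i\le d$. Unlisted transitions are violations.

| Event | Transitions |
|---|---|
| new$_q$, for $q$ = idle, off or wait$_i$ | $q_0\to q$ |
| pick | wait$_i$ → ready$_i$ for every $i$ |
| up | off → on |
| down | on → off |
| pay$_i$ | ready$_i$ → paid$_i$, on → off |
| tidy | paid$_i$ → ready$_i$ for every $i$, on → off, idle → idle |

*The logarithmic term.* The streams $\mathit{new}_{\rm idle}^{\,j}$ with $0\le j\le m$ must not be reported. If two of them led to the same state, no power of $\mathit{new}_{\rm idle}$ would ever be reported. But the power $m+s+1$ must be reported. So the monitor has at least $m+1$ states.

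*Setup.* Let $k=\lfloor(m/(45d^2Ds))^{1/4}\rfloor$. If $k<2$, then $m/s$ is bounded and we are done. Otherwise put
$$L=9skd,\qquad M=LDk^2,\qquad Z=4kdM.$$
Then $dM+Z<5kdM\le m$. The stream $\mathit{setup}$ uses $m$ new events to send $M$ objects to each wait$_i$, $Z$ objects to off, and the rest to idle. It ends with $\mathit{pick}^M$. In a given run, let $X_i$ count the pick events that leave wait$_i$, so that $\sum_iX_i=M$. Every such $X\in\mathbb N^d$ can be obtained without spare objects.

*Tests.* For $a\in\mathbb N^d$ with $\|a\|_1\le4kd$, and $t\in\mathbb N$, define
$$\mathit{test}(a,t)=\mathit{up}^Z\mathit{down}^Z\ \prod_{i=1}^d\big(\mathit{up}^M\,\mathit{pay}_i^M\,\mathit{tidy}^M\big)^{a_i}\ \mathit{down}^t\,\mathit{tidy}^Z.$$
Call the objects in state on *credits*. For streams consisting of $\mathit{setup}$ followed by tests, we have two facts.

(i) *Without spare objects, if $a\cdot X\ge t$, the test can be executed so as to restore the configuration reached after setup.* In each bracketed block, serve $X_i$ pay events from ready$_i$ and the others with credits. Use the tidy events to return the paid objects, and give any remaining tidy events to an idle object. The block gains $X_i$ credits, and the number of credits never exceeds $\|a\|_1M\le Z$. After $\mathit{down}^t$, the final tidy events clear the remaining credits.

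(ii) *In any run from $me_{q_0}+s\mathbf 1$, each test satisfies $t\le a\cdot X+2s(\|a\|_1+1)$.* After setup, on and off together always hold $Z+2s$ objects, and ready$_i$ and paid$_i$ together always hold $X_i+2s$. Executing $\mathit{up}^Z\mathit{down}^Z$ therefore leaves at most $2s$ credits. Each block for index $i$ gains at most $X_i+2s$ credits, and $\mathit{down}^t$ needs $t$ of them.

*Encoding a set.* For $u\in\{0,\dots,k-1\}^D$, with Euclidean norm $|u|$, define
$$X^u=L\big(u,\ |u|^2,\ Dk^2-\|u\|_1-|u|^2\big),\qquad a^u=2k\mathbf 1+(-2u,1,0),\qquad t_u=2kM-L|u|^2.$$
The vectors $X^u$, $a^u$ and $4k\mathbf 1-a^u$ are nonnegative, and the entries of $X^u$ sum to $M$. Also,
$$a^u\cdot X^{u'}=t_u+L|u-u'|^2.$$
For $U\subseteq\{0,\dots,k-1\}^D$, let
$$w_U=\mathit{setup}\prod_{u\in U}\mathit{test}(a^u,t_u+L),\qquad \mathit{ask}_u=\mathit{test}(4k\mathbf 1-a^u,\ 4kM-t_u).$$

If $u\notin U$, then $w_U\,\mathit{ask}_u$ is $0$-explainable, by (i) with $X=X^u$.

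If $u\in U$, it is not $s$-explainable. Otherwise, adding the inequalities (ii) for the two tests involving $u$ would give
$$4kM+L\le4kM+2s(4kd+2).$$
This means $kd\le4$, whereas $k\ge2$ and $d\ge3$.

So the streams $w_U$ lead to pairwise different states, and the memory is at least $k^D$. □

*Remark 2.* The bound also holds for the task of Corollary 1, with $s=\lceil\varepsilon m\rceil$. No transition enters $q_0$, so $\mathit{setup}$ forces $m$ objects to start there. Any suitable initial configuration with at most $m+s$ objects is then below $me_{q_0}+s\mathbf 1$.

### 6.2 Limitations

The guarantee does not cover violations that a few spare objects can explain. For example, one spare object can absorb any number of events that label a self-loop. Theorem 3 shows that, in general, logarithmic memory rules out a small tolerance.

Theorem 1 also excludes events that act on all objects at once, such as the collection update in the SafeIter example of [1]. It cannot be extended to all such properties. Add to the property of Theorem 3 an event that resets every object to $q_0$, and put this event at the front of each stream. The spare objects then contribute nothing to (ii). The argument with the parameters for $s=1$ gives $\Omega(m^{D/4})$ bits for every tolerance.

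Finally, the constants in Lemma 1 are large, and we have not evaluated the monitor experimentally.

## 7 Related Work

Loss models, optimal complete monitors, merged objects and the enlargement of superposed states are all due to Kushwaha et al. [1]. Theorem 1 supplies a choice of enlargement with a detection guarantee, for merged objects under simple loss models. Gange et al. [6] give heuristics for over-approximating an arbitrary regular language within a budget of states.

Kallwies et al. [7] monitor stream specifications with uncertain inputs. They obtain perfect monitors with constant memory for Boolean specifications and for linear equations. For the combined theory they show that this is impossible, and they give a pruning method that over-approximates. Finkbeiner et al. [8] compress the state of a monitor using zonotopes. Our concern is a worst-case bound, independent of stream length, on what such compression can hide.

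Template polyhedra were introduced for program analysis by Sankaranarayanan et al. [9]. The closest result to Theorem 2 that we know is by Bogomolov et al. [10], who find directions that eliminate a given spurious path of a convex hybrid automaton. For steps in a finite family of rational polytopes, Theorem 2 provides a single set of directions in advance. It eliminates all paths, of any length, that are infeasible by a fixed margin relative to the diameters of the sets involved.

The accumulation of approximation errors is known as the wrapping effect. Girard et al. [11] avoid it for linear time-invariant systems whose reachable sets are not intersected with constraints. Cong et al. [12] treat such intersections under a detectability assumption. In our setting the sets are intersected with the nonnegative orthant at each step, and past uncertainty does not decay.

Lemma 2 and its method of proof are from Bárány and Grinberg [4]. Lemma 1 is related in spirit to the approximation of Lipschitz functions by finite-rank operators that nearly preserve Lipschitz constants [13]. Here the operator must also be positive and must reproduce given piecewise linear functions exactly. The ratios of sorted coordinates used in its proof are familiar from Hepp's sector decomposition [14].

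## 8 Conclusion and Future Work

Optimal monitoring of merged objects can need exponentially many states. For single-object events and simple loss models, allowing $\varepsilon m$ spare objects per state brings this down to a polynomial. Completeness is kept, and the guarantee holds on streams of every length. In the worst case, the memory needed is polynomial in $m/s$ with exponent $\Theta(n)$, up to a logarithmic factor.

We have not determined the constant in this exponent. We also leave open whether Theorem 1 holds for arbitrary loss models. A symbol that stands for a choice between two unbounded loops has large effects that form a non-convex set, and Lemma 2 no longer rounds them at small cost.

## Appendix

### A.1 Proof of Lemma 1

We construct an unbiased random rounding on the orthant $\mathbb R_{\ge0}^d$. We then copy it into cones on which every $h_C$ is linear. In Steps 1–3, fix an integer $k\ge2$ and a nonempty compact set $A\subseteq B$. The rounding itself does not depend on $A$.

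**Step 1: a geometric grid.** Put
$$\beta=1+k^{-2},\qquad c=\frac1k\sum_{j=0}^{k-1}\beta^j=k(\beta^k-1).$$
Since $\beta^k\le1+2/k$, we have $|\beta^j/c-1|\le2/k$ for $0\le j<k$. Call a number *generic* if it is positive and not an integer power of $\beta$.

For $r\in[\beta^a,\beta^{a+1})$ with $a\in\mathbb Z$, let $\langle r\rangle\in\{\beta^a,\beta^{a+1}\}$ be random with mean $r$. Let $\langle0\rangle=0$. Define $G(r)=\beta^J\langle r\rangle/c$, where $J$ is independent and uniform on $\{0,\dots,k-1\}$. Apply $G$ to a vector independently in each coordinate, so that $\mathbb E\,G(y)=y$.

Put $F(y)=\mathbb E\,h_A(G(y))$. With the other coordinates fixed, $F$ is locally multilinear in any set of generic coordinates.

**Claim 1.**

- (a) $|F(y)-F(y')|\le\|y-y'\|_1$.
- (b) If $y_i=y_i'$ is generic, then $|\partial_iF(y)-\partial_iF(y')|\le4k\|y-y'\|_1/y_i$.
- (c) If all coordinates of $y$ are generic, then $\nabla F(y)\in\operatorname{conv}A+(4/k)B$.

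*Proof.* The variable $G(r)$ is stochastically increasing in $r$ and has mean $r$. So $G(y)$ and $G(y')$ can be coupled coordinatewise with $\mathbb E\|G(y)-G(y')\|_1=\|y-y'\|_1$. Since $h_A$ is $1$-Lipschitz for $\|\cdot\|_1$, (a) follows.

Let $\beta^a<y_i<\beta^{a+1}$, and put $p_j=\beta^{a+j}/c$. Then $G(y_i)$ equals $p_{J+1}$ with probability $\theta=k^2(y_i/\beta^a-1)$, and $p_J$ otherwise. Let $g(r)$ be the value of $h_A$ at $G(y)$ with coordinate $i$ replaced by $r$. Differentiating $\theta$ and telescoping over $J$ gives
$$\partial_iF(y)=\mathbb E\,\frac{g(p_k)-g(p_0)}{p_k-p_0},\qquad p_k-p_0=\frac{\beta^a}{k}\ge\frac{y_i}{2k}.\tag{5}$$
The same coupling now gives (b).

For (c), choose for each vector $p$ a point $x(p)\in A$ that maximizes $p\cdot x$. It is a subgradient of $h_A$ at $p$. Condition on the coordinates of $G(y)$ other than $i$. Let $s_j$ be the $i$th coordinate of the chosen point when coordinate $i$ equals $p_j$. Let $\sigma_j$ be the slope of the chord of $g$ over $[p_j,p_{j+1}]$. By convexity,
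$$-1\le s_j\le\sigma_j\le s_{j+1}\le1.$$
Both $\frac1k\sum_{j<k}\sigma_j$ and the conditional mean of $x(G(y))_i$ lie between $\frac1k\sum_{j<k}s_j$ and $\frac1k\sum_{j<k}s_{j+1}$. They therefore differ by at most $2/k$. The quotient in (5) equals $\frac1k\sum_{j<k}\sigma_j\beta^j/c$, which is within $2/k$ of $\frac1k\sum_{j<k}\sigma_j$. So $\nabla F(y)$ is within $4/k$ of $\mathbb E\,x(G(y))\in\operatorname{conv}A$. □

**Step 2: removing tiny ratios.** The grid still contains infinitely many directions, because one coordinate can be arbitrarily smaller than another. We will round each tiny ratio either to zero or up to a random threshold.

Put $b=1/(dk^2)$, and let $\tau$ have density $1/(dk\,r)$ at each $r\in[be^{-dk},b]$. For $\rho\in[0,1]$, put $\rho^*=\max(\rho,\tau)$. Given $\tau$, let $\hat\rho$ equal $\rho^*$ with probability $\rho/\rho^*$, and $0$ otherwise. For every bounded measurable $g$,
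$$\mathbb E[\hat\rho\,g(\hat\rho)]=\rho\,\mathbb E\,g(\rho^*).\tag{6}$$
In particular, $\mathbb E\hat\rho=\rho$.

**Claim 2.** If $g$ is $\alpha$-Lipschitz on $[0,1]$, then so is $\rho\mapsto\mathbb E\,g(\hat\rho)$. At each $\rho\in(0,1)$ where $g$ is differentiable,
$$\Big|\frac{\mathrm d}{\mathrm d\rho}\mathbb E\,g(\hat\rho)-\mathbb E\,g'(\rho^*)\Big|\le\frac{2\alpha}{dk}.$$

*Proof.* Given $\tau$, the expectation equals $g$ on $[\tau,1]$ and the chord of $g$ on $[0,\tau]$. This proves the first statement.

Put $\chi(r)=(g(r)-g(0))/r$. Then $|\chi|\le\alpha$, and $g'(r)-\chi(r)=r\chi'(r)$ almost everywhere. Given $\tau$, the derivative is $g'(\rho)$ if $\tau<\rho$, and $\chi(\tau)$ if $\tau>\rho$. Up to sign, the difference to be bounded is therefore
$$\mathbb E\big[\tau\chi'(\tau);\ \tau>\rho\big]=\frac1{dk}\int_{[be^{-dk},\,b]\cap(\rho,1]}\chi'(r)\,\mathrm dr.$$
The integral is zero or a difference of two values of $\chi$. □

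**Step 3: rounding on the orthant.** Sort the coordinates so that $y_1\ge\dots\ge y_d\ge0$. Put $\rho_j=y_{j+1}/y_j$, with $0/0=0$. Round these ratios independently as in Step 2, and define
$$Z_i=y_1\hat\rho_1\cdots\hat\rho_{i-1},\qquad Y(y)=G(Z),\qquad f(y)=\mathbb E\,h_A(Y(y))=\mathbb E\,F(Z).$$
Then $\mathbb E\,Y(y)=y$, and zero coordinates stay zero. Equal coordinates of $y$ give equal coordinates of $Z$. So the law of $Y(y)$ does not depend on how ties are broken, and it commutes with permutations of the coordinates.

The nonzero coordinates of $Z$ are within a factor $(e^{dk}/b)^d$ of one another. Hence $Y(y)$ is a nonnegative multiple of a vector with entries in $\{0,1,\beta,\dots,\beta^H\}$, one of which is $1$, where $H=O(k^3)$. There are $O(k^{3(d-1)})$ such vectors. Multiplying them by $k^{2H}$ gives a set $V_0$ of integer vectors whose entries have $O(k^3\log k)$ bits.

**Claim 3.** Let $K=\operatorname{conv}A+(12/k)B$. Then $f(y)-f(y')\le h_K(y-y')$ for all $y,y'\ge0$.

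*Proof.* We work first in the sector $y_1\ge\dots\ge y_d\ge0$.

*Regularity.* By Claims 1(a) and 2, $f$ is a locally Lipschitz function of $(y_1,\rho)\in[0,\infty)\times[0,1]^{d-1}$. This function vanishes when $y_1=0$, and it does not depend on ratios that follow a zero ratio. So, as a function of $y$, $f$ is continuous on the sector and locally Lipschitz in its interior.

Let $y$ be an interior point, with generic coordinates, at which $f$ is differentiable. Almost every point is of this kind. We show that $\nabla f(y)\in K$.

Let $Z^{(i)}$ be defined like $Z$, but with $\rho_l^*$ in place of $\hat\rho_l$ for all $l<i$. Put $Z^*=Z^{(d)}$, whose coordinates are all positive. Almost surely, every nonzero coordinate of these vectors is generic: it either equals the corresponding coordinate of $y$, or it involves a continuously distributed threshold. Define
$$a_i=\mathbb E\,\partial_iF(Z^{(i)}),\qquad T_j=\sum_{i>j}y_i\,\partial_if(y)\quad(0\le j\le d).$$
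Differentiation under expectations below is justified by bounded difference quotients. Terms with a zero coefficient are omitted.

*Comparing $\partial_if$ with $a_i$.* Scaling all of $y$ leaves the ratios fixed. So by (6),
$$T_0=\sum_i\mathbb E[Z_i\,\partial_iF(Z)]=\sum_iy_ia_i.$$

For $1\le j<d$, we have $T_j=\rho_j\,\partial f/\partial\rho_j$ in the coordinates $(y_1,\rho)$. Condition on the $\hat\rho_l$ with $l\ne j$, and let $g(r)$ be $F(Z)$ with $\hat\rho_j$ replaced by $r$. For $i>j$, put
$$\omega_i=y_1\prod_{l<i,\ l\ne j}\hat\rho_l,\qquad\text{so that}\qquad\rho_j\,\mathbb E\,\omega_i=y_i.$$
The function $g$ is Lipschitz with constant $\sum_{i>j}\omega_i$, and $g'=\sum_{i>j}\omega_i\,\partial_iF$. By genericity, it is almost surely differentiable at $\rho_j$. Applying (6) to each factor of $\omega_i$ gives $\rho_j\,\mathbb E\,g'(\rho_j^*)=\sum_{i>j}y_ia_i$. Claim 2 therefore yields
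$$\Big|T_j-\sum_{i>j}y_ia_i\Big|\le\frac2{dk}\sum_{i>j}y_i\le\frac{2y_{j+1}}k.$$
Since $y_i\,\partial_if(y)=T_{i-1}-T_i$ and $T_d=0$, we obtain
$$|\partial_if(y)-a_i|\le4/k.\tag{7}$$

*Comparing $a_i$ with a common average.* The vectors $Z^{(i)}$ and $Z^*$ agree unless $\hat\rho_l=0$ for some $l\ge i$. For the first such $l$, we have $\rho_l^*=\tau_l\le b$. The two vectors then agree up to coordinate $l$, and each later coordinate differs by at most $bZ_i^*$. So they always have the same $i$th coordinate, and
$$\|Z^{(i)}-Z^*\|_1\le dbZ_i^*=Z_i^*/k^2.$$
By Claim 1(b),
$$|a_i-\mathbb E\,\partial_iF(Z^*)|\le4/k.\tag{8}$$

*Conclusion.* Claim 1(c) gives $\mathbb E\,\nabla F(Z^*)\in\operatorname{conv}A+(4/k)B$. With (7) and (8), this shows that $\nabla f(y)\in K$.

Integrating along almost every segment and using continuity proves the claim within a sector. An arbitrary segment in the orthant splits into finitely many pieces, each lying in one sector. The inequalities for the pieces add up, because $h_K$ is positively homogeneous. □

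**Step 4: gluing.** Cut $\mathbb R^d$ by the coordinate hyperplanes and by the hyperplanes $\lambda\cdot(z-z')=0$, where $z\ne z'$ are vertices of the same member of $\mathcal C$. Triangulate the resulting rational cones into simplicial cones that meet in common faces, and fix an integer generator for each ray. Every $h_C$ with $C\in\mathcal C$ is linear on each cone.

For a full-dimensional cone with generator matrix $W$, and $y\ge0$, define
$$\Lambda(Wy)=W\,Y(y).$$
These laws agree on common faces, because $Y$ preserves zero coordinates and commutes with permutations. Let $V$ be the union of the sets $WV_0$. Let $\kappa$ be the largest value of $\|W^{\mathsf T}\|\,\|(W^{\mathsf T})^{-1}\|$ over the cones, and choose $k=\lceil12\kappa/\varepsilon\rceil$. This gives the size bounds and property 1.

Property 2 holds because $\Lambda(\lambda)$ has mean $\lambda$ and stays in a cone that contains $\lambda$, on which $h_C$ is linear.

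For property 3, translating or positively scaling $A$ changes both sides in the same way. The case of a single point is immediate, so we may assume that $A\subseteq B$ and $\operatorname{diam}A=1$. We have $h_A(Wy)=h_{W^{\mathsf T}A}(y)$ and $W^{\mathsf T}A\subseteq\|W^{\mathsf T}\|B$. Apply Claim 3 to $W^{\mathsf T}A/\|W^{\mathsf T}\|$. For $\lambda,\mu$ in the cone, this gives
$$u_A(\lambda)-u_A(\mu)\le h_{K'}(\lambda-\mu),\qquad K'=\operatorname{conv}A+\frac{12}k\|W^{\mathsf T}\|\,(W^{\mathsf T})^{-1}B\ \subseteq\ A^\varepsilon.$$
For arbitrary $\lambda$ and $\mu$, split the segment between them at the boundaries of the cones and add the inequalities. □

### A.2 Proof of Lemma 2

We process $t=1,\dots,N$ in order and maintain a probability distribution on each $E_i$ with $i\le t$. The invariant is that the means sum to $\sum_{i\le t}c_i$, and that at most $d$ of the distributions are not point masses.

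At step $t$, add a distribution on $E_t$ with mean $c_t$. If $d+1$ distributions are now not point masses, choose two support points in each. The $d+1$ differences are linearly dependent. Shift probability within the pairs according to this dependence, until some probability becomes zero. The sum of the means is unchanged and the total support shrinks, so repeating this restores the invariant. A point mass is never changed.

At the end, choose each $z_i$ from the support of its distribution. For every $t$, the point $z_i$ equals the mean held after step $t$ for all but at most $d$ indices $i\le t$. Each exception contributes an error of at most $2\ell$. □
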